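# Token Algorithms with Stratified Variance Reduction: Near-Optimal Communication on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized optimization, the $n$ nodes of a graph minimize the average of their private functions by sending messages along edges. The number of rounds this takes is well understood, but the total number of messages is not. We determine that total, up to logarithmic factors, on every connected graph. It is governed by $\Lambda$, the least total edge capacity under which every cut separating a fraction $p\le 1/2$ of the nodes has capacity at least $\sqrt p$. For mean-squared smooth nonconvex problems, every protocol needs $\Omega(n+\Lambda L\Delta/\epsilon^2)$ messages, even with adaptive routing, unbounded messages and free local computation. A single token carrying three vectors attains this bound within a constant on every tree and within $O(\log n)$ on every graph. For strongly convex problems with condition number $\kappa$, the complexity is $\widetilde\Theta(n+\Lambda\sqrt\kappa)$. On the planar grid, the leading coefficient falls from the order $n$ of standard methods to $\widetilde O(\sqrt n)$.

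## 1 Introduction

In decentralized learning, each node $i$ of a network holds a loss $f_i$, and the nodes jointly minimize $f=\frac1n\sum_i f_i$. Communication is often the main expense. The classical theory counts synchronous rounds, and optimal methods are known for convex and nonconvex objectives (Scaman et al., 2017; Sun & Hong, 2019). A round may activate every link, however, so round counts say little about total traffic.

Token algorithms were designed to reduce traffic. A single message moves through the network and is updated by the nodes it visits (Mao et al., 2020; Hendrikx, 2023; Even, 2023). Let $K$ be the number of iterations that centralized gradient descent needs. The variance-reduced method of Even (2023) has a guarantee of $\widetilde O(t_{\rm hit}K)$ messages, where the hitting time $t_{\rm hit}$ of the walk is at least $n-1$. Exact aggregation over a spanning tree costs $O(nK)$.

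On a star, finite-sum variance reduction needs only $O(n+\sqrt nK)$ messages. On a graph of diameter $D$, fetching each sampled gradient separately raises this to $O(n+D\sqrt nK)$, which loses the whole gain on a planar grid.

- *Q1: How should variance reduction be organized when samples must be fetched through a network?*

Existing lower bounds concern rounds, a central server, or a token that follows a prescribed Markov chain. They leave room for better routes, several tokens, and event-triggered gossip.

- *Q2: On a given graph, what is the least total communication that any protocol can achieve?*

We answer both questions, up to logarithmic factors, for every connected graph with arbitrary link costs.

### 1.1 Our Contributions

We give a variance reduction scheme in which different spatial scales of the network are refreshed on different time scales. In the nonconvex case it runs for $O(K)$ iterations and contacts a subtree holding a fraction $p$ of the nodes only $O(1+K\sqrt p)$ times in expectation. This holds for all subtrees at once, with no logarithmic loss. An accelerated version handles strongly convex problems.

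We prove a lower bound for all randomized protocols with first-order access to the local functions. It makes no linear-span assumption. Its value is a linear program $\Lambda$ over the cuts of the graph.

For nonconvex problems, the bounds match within a constant on trees and within $O(\log n)$ in general. For strongly convex problems, the leading terms match within $O(\log^2n)$. We also find the exact worst-case coefficient $\sqrt{nD}$ for graphs of diameter $D$. To our knowledge, no earlier result characterizes the total communication of these problems on a general graph.

### 1.2 Related Work

**Token algorithms.** Walkman (Mao et al., 2020), the framework of Hendrikx (2023) and MC-SAG (Even, 2023) move the token by a random walk. Even (2023) also proves lower bounds for a prescribed chain. Self-repellent walks (Hu et al., 2024) and walks with jumps (Liu et al., 2026) improve the route. Our lower bound covers every route.

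**Variance reduction.** Reference points and recursive gradient estimates come from SVRG, SARAH and SPIDER (Johnson & Zhang, 2013; Nguyen et al., 2017; Fang et al., 2018). Nested reference points are due to Zhou et al. (2018), and Asi et al. (2021) use a tree-structured recursion similar to ours. Our accelerated method adapts the negative momentum of Allen-Zhu (2017) and the anchored proximal step of Alacaoglu & Malitsky (2022). Multiresolution variance calculations are classical in randomized quadrature (Owen, 1997). Our new ingredient is a branching sampler whose variance and routing cost are both summable over scales.

**Lower bounds.** We use the chains of Nesterov (2004) and Carmon et al. (2020), split between two parties as in Arjevani & Shamir (2015). Orthogonal copies and random rotations follow Woodworth & Srebro (2016) and Fang et al. (2018). Combining two-party bounds through a linear program over cuts, and comparing it with a metric embedding, appears in the study of discrete communication problems (Chattopadhyay et al., 2014; Chattopadhyay & Rudra, 2015). We construct one optimization instance that is hard across a whole packing of cuts.

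## 2 Preliminaries: Protocols and Graph Parameters

### 2.1 Protocols on a Graph

Let $G=(V,E)$ be connected, with $n\ge2$ nodes and edge lengths $\ell_e>0$. A message across $e$ costs $\ell_e$, so unit lengths count messages. Node $i$ holds $f_i:\mathbb R^d\to\mathbb R$.

A *protocol* runs for $R$ synchronous rounds. The nodes know $G$ and the problem parameters, and they share a random seed. In each round, node $i$ may evaluate $f_i$ and $\nabla f_i$ at one point. It then sends a message or stays silent on each incident edge. These actions are arbitrary measurable functions of what the node has seen. Finally, a node $o$ chosen in advance outputs $\widehat x$.

The number $R$ is arbitrary, except that it may not grow with $d$. Local computation and waiting are therefore free. Messages may have any size, and silence may carry information.

### 2.2 Cuts and Spanning Trees

For $\emptyset\ne A\subsetneq V$, let $\partial A$ be the set of edges leaving $A$, and put $p_A=\min\{|A|,n-|A|\}/n$. Define

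$$
\Lambda=\min\Big\{\sum_e\ell_e\lambda_e:\ \lambda\ge0,\ \sum_{e\in\partial A}\lambda_e\ge\sqrt{p_A}\ \text{ for all }A\Big\}.\tag{1}
$$

Let $M$ be the length of a minimum spanning tree. For unit lengths, $M=n-1$.

For an edge $e$ of a spanning tree $\mathcal T$, let $p_e$ be the fraction of nodes in the smaller component of $\mathcal T-e$. Define

$$
\ell(\mathcal T)=\sum_{e\in\mathcal T}\ell_e,\qquad W(\mathcal T)=\sum_{e\in\mathcal T}\ell_e\sqrt{p_e},\qquad W=\min_{\mathcal T}W(\mathcal T).
$$

## 3 Token Algorithms with Stratified Variance Reduction

Fix a spanning tree $\mathcal T$. Root it at a centroid, so that each proper subtree has at most $n/2$ nodes. Number the nodes in depth-first order and identify node $i$ with $[\frac{i-1}n,\frac in)$. The subtree below $e$ becomes an interval of length $p_e$. A list of vectors $U=(U_1,\dots,U_n)$ becomes a step function on $[0,1)$.

Let $J=\lceil\log_{16}n\rceil$. For $0\le j\le J$, split $[0,1)$ into $16^j$ equal half-open *cells of level $j$*. Define a random vector $X(c)$ for each cell recursively.

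- If $c$ has level $J$, then $X(c)$ is the exact average of $U$ over $c$.
- Otherwise, draw two of the 16 children of $c$ uniformly with replacement, and average the results of independent recursive calls on them.

Using independent calls for different cells, set

$$
\mathrm{Est}_j(U)=16^{-j}\sum_{c\text{ of level }j}X(c).
$$

In particular, $\mathrm{Est}_J$ is the exact average.

We apply this estimator to lists of gradients, written $\nabla f_\bullet(x)$, and to differences of two such lists. Its coefficients are determined by the shared seed. A call *involves* the nodes with nonzero coefficient. A token carrying two query points and a running sum visits these nodes in depth-first order and returns to the root. It crosses each edge above an involved node twice. Lemma E.2 shows that a level-$j$ call has expected cost at most $32S_j$, where

$$
S_j=\sum_{e\in\mathcal T}\ell_e\min\{1,8^jp_e^{3/4}\}.
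$$

> **Algorithm 1: nonconvex problems.**
> Set $x_0=0$. Let $\nu(k)$ be the largest $j\le J$ such that $4^j$ divides $k$.
>
> For $k=0,\dots,T-1$, with $j=\nu(k)$:
> 1. If $j=J$, set $v_k=\mathrm{Est}_J(\nabla f_\bullet(x_k))$.
> 2. If $j<J$, set $v_k=v_{k-4^j}+\mathrm{Est}_j\big(\nabla f_\bullet(x_k)-\nabla f_\bullet(x_{k-4^j})\big)$.
> 3. Set $x_{k+1}=x_k-v_k/(3L)$.
>
> Output a uniformly random point among $x_0,\dots,x_{T-1}$.

For $\mu$-strongly convex, $L$-smooth components, put $\kappa=L/\mu$, $g_i=f_i-\frac\mu2\|\cdot\|^2$ and $g=\frac1n\sum_ig_i$. Define

$$
\rho_j=4^{1-j}\sqrt\kappa,\qquad \bar\rho=1+\sum_{j=0}^J\rho_j .
$$

Let the period $\tau_j$ be the largest power of two not exceeding $\sqrt{4^jS_j/S_0}$. Then $\tau_0=1$, and $\tau_j$ divides $\tau_{j+1}$.

> **Algorithm 2: one stage for strongly convex problems.**
> Given $\bar x$, set $y_j=w_j=\bar x$ for $0\le j\le J$, and $T=\lceil4\sum_j\rho_j\tau_j\rceil$.
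>
> For $k=0,\dots,T-1$:
> 1. If $k>0$, then for each $j$ with $\tau_j\mid k$, replace $(y_j,w_j)$ by the average of $(x_s,z_s)$ over $k-\tau_j\le s<k$.
> 2. Set $q_0=(w_0+\sum_j\rho_jy_j)/\bar\rho$, and $q_j=y_j$ for $j\ge1$.
> 3. For each $j<J$ with $\tau_j\mid k$, refresh $\Gamma_j=\mathrm{Est}_j(\nabla g_\bullet(q_j)-\nabla g_\bullet(q_{j+1}))$. If $\tau_J\mid k$, refresh $\Gamma_J=\mathrm{Est}_J(\nabla g_\bullet(q_J))$.
> 4. Set $z_k=\big(\sum_j\rho_jw_j-\mu^{-1}\sum_j\Gamma_j\big)/\bar\rho$ and $x_k=(z_k+\sum_j\rho_jy_j)/\bar\rho$.
>
> Output the average of $x_0,\dots,x_{T-1}$.

At $k=0$ all the $q_j$ coincide, so only $\Gamma_J$ requires communication.

## 4 Communication Complexity Analysis

We consider two standard problem classes.

**Assumption 4.1 (Nonconvex problems).** We have $f(0)-\inf f\le\Delta$, and for all $x,y$,
$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2.$$
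The goal is $\mathbb E\|\nabla f(\widehat x)\|^2\le\epsilon^2$, where $K:=L\Delta/\epsilon^2\ge4$.

**Assumption 4.2 (Strongly convex problems).** Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu\ge2$. The goal is $\mathbb Ef(\widehat x)-f^*\le\epsilon(f(0)-f^*)$, where $f^*=\min f$ and $\epsilon\le2^{-8}$.

Let $\mathsf C_{\rm nc}(G)$ and $\mathsf C_{\rm sc}(G)$ denote the infimum, over protocols that meet the respective goal on all instances in all dimensions, of the worst-case expected cost. All hidden constants below are absolute.

**Theorem 4.3 (Upper bounds).** *Let $\mathcal T$ be any spanning tree.*

*(a) Under Assumption 4.1, Algorithm 1 with $T=\lceil6K\rceil$ meets the goal. In expectation, it evaluates $O(n+\sqrt nK)$ gradients and sends $O(1+K\sqrt{p_e})$ messages across each $e\in\mathcal T$. Its expected cost is*
$$O\big(\ell(\mathcal T)+W(\mathcal T)K\big).$$

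*(b) Under Assumption 4.2, $\lceil\log_2(1/\epsilon)\rceil$ successive stages of Algorithm 2, started at $0$, meet the goal. Their expected cost is*
$$O\Big(\big(\ell(\mathcal T)+\widetilde W(\mathcal T)\sqrt\kappa\big)\log\tfrac1\epsilon\Big),\qquad \widetilde W(\mathcal T):=\Big(\sum_{j=0}^J\sqrt{4^{-j}S_j}\Big)^2\le4(J+1)W(\mathcal T).$$

These algorithms use one tree and a route that does not depend on the functions. The next theorem limits what any other use of the network can gain.

**Theorem 4.4 (Lower bounds).** *For every $G$,*
$$\mathsf C_{\rm nc}(G)=\Omega(M+\Lambda K),\qquad \mathsf C_{\rm sc}(G)=\Omega\big(M+\Lambda\sqrt\kappa\log\tfrac1\epsilon\big).$$

A suitable tree brings the two theorems together.

**Corollary 4.5 (Every graph).** *For every $G$, one spanning tree, computable in polynomial time, gives*
$$\mathsf C_{\rm nc}(G)=O(M+\Lambda K\log n),\qquad \mathsf C_{\rm sc}(G)=O\big((M+\Lambda\sqrt\kappa\log^2n)\log\tfrac1\epsilon\big).$$
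*If $G$ is a tree, then $\mathsf C_{\rm nc}(G)=\Theta\big(\sum_e\ell_e(1+K\sqrt{p_e})\big)$.*

On a tree, Algorithm 1 never uses the lengths. It is therefore optimal for all link costs simultaneously.

**Corollary 4.6 (Given diameter).** *Let $2\le D\le n$. Over unit-length graphs with $n$ nodes and diameter at most $D$, the largest value of $\mathsf C_{\rm nc}$ is $\Theta(n+\sqrt{nD}\,K)$. If $\kappa\ge n/D$, the largest value of $\mathsf C_{\rm sc}$ is $\Theta(\sqrt{nD\kappa}\log\frac1\epsilon)$.*

## 5 Sketch of the Technical Proof

**Step 1: Sum the variance over scales.** A level-$j$ call makes no error on variation between level-$j$ cells. Variation $r$ levels further down is damped by $2^{-r}$, because the sampler branches. Different resolutions are orthogonal, so all levels together contribute only a constant times the squared movement of the iterates.

**Step 2: Sum the cost over scales.** The same call reaches a given cell $r$ levels down with probability at most $8^{-r}$. In Algorithm 1, it occurs about $4^r$ times as often as the calls of that cell's own level. The resulting series is again geometric.

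**Step 3: Make many cuts hard at once.** Splitting a chain function across a cut $A$ forces about $K\sqrt{p_A}$ crossings. This number is unchanged if $\Delta$ and $\epsilon^2$ are multiplied by the same weight. We can therefore give each cut of an optimal dual solution of (1) its own block of coordinates, without shortening any chain.

**Step 4: Compare cuts with trees.** A random tree embedding converts a solution of (1) into a spanning tree with $W(\mathcal T)=O(\Lambda\log n)$.

## 6 Examples

The table gives the order of the coefficient of $K$ in the nonconvex message count. The baseline $\min\{n,D\sqrt n\}$ is the better of exact aggregation and separately routed variance reduction. Grids have side length a power of two. The entries are derived in Appendix D.

| Graph | Baseline | Theorem 4.3 | Theorem 4.4 |
|---|---|---|---|
| Path | $n$ | $n$ | $n$ |
| $\sqrt n$ equal paths joined at a center | $n$ | $n^{3/4}$ | $n^{3/4}$ |
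| Planar grid | $n$ | $\sqrt n\log n$ | $\sqrt n$ |
| Three-dimensional grid | $n^{5/6}$ | $\sqrt n$ | $\sqrt n$ |
| Complete binary tree | $\sqrt n\log n$ | $\sqrt n$ | $\sqrt n$ |

The second and third graphs have the same order of size and diameter, but polynomially different complexities.

## 7 Conclusion

Up to logarithmic factors, the total communication of smooth decentralized optimization is the value of a cut linear program, and one token attains it. We have not determined whether the factors of $\log n$ in Corollary 4.5, or the factor $\log(1/\epsilon)$ multiplying $M$, are necessary. The lower bounds use high dimension. The nonconvex one uses mean-squared smoothness, and the smaller class in which every $f_i$ is $L$-smooth may be easier.

# Appendix

## A Filtration and Notation

**Filtration.** Each estimator call uses fresh randomness, and its input is determined by earlier calls. By Lemma E.1, the errors of successive calls are martingale differences. For a list $U$, write $\|U\|^2=\frac1n\sum_i\|U_i\|^2$.

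**Packings.** Represent each cut by its side $A$ that does not contain the output node $o$. A *packing* is a vector $\xi\ge0$ with $\sum_{A:e\in\partial A}\xi_A\le\ell_e$ for all $e$. Linear programming duality gives the first relation below. The second holds for every packing, because a minimum spanning tree crosses every cut.

$$
\Lambda=\max_\xi\sum_A\xi_A\sqrt{p_A},\qquad \sum_A\xi_A\le M.\tag{2}
$$

**Chain instances.** Call $z$ *$\gamma$-orthogonal* to a unit vector $u$ if $|\langle u,z\rangle|\le\gamma\|z\|$. This property is invariant under rescaling $z$.

A *chain instance* on a family of cuts has one block of variables $x^A\in\mathbb R^{d_0}$ per cut. Each block has an orthonormal frame $u_1^A,\dots,u_{N_A}^A$, and the frames are independent and uniformly random. Each block also has *links* $h_1,\dots,h_{N_A}$, which are functions of $x^A$ such that:

1. $h_k$ depends on the frames only through $u_1^A,\dots,u_k^A$;
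2. for $k\ge2$, both $h_k$ and $\nabla h_k$ vanish at points $\gamma$-orthogonal to $u_{k-1}^A$ and $u_k^A$.

Each $f_i$ is a sum over blocks. Its term for block $A$ is a frame-independent function plus a fixed multiple of the sum of the odd links if $i\in A$, or of the even links if $i\notin A$. Neither $\gamma$ nor the $N_A$ depend on $d_0$.

Given an integer $b_A\ge1$, call $x$ *blind in $A$* if $x^A$ is $\gamma$-orthogonal to every $u_k^A$ with $k\ge2b_A-1$.

**Normalized error.** Let $\mathrm{err}(x)$ be $\|\nabla f(x)\|^2/\epsilon^2$ under Assumption 4.1, and $(f(x)-f^*)/(\epsilon(f(0)-f^*))$ under Assumption 4.2. Both goals read $\mathbb E\,\mathrm{err}(\widehat x)\le1$.

## B Proof of Theorem 4.3

### B.1 Nonconvex Problems

**Bounding the estimation error.** Let $e_s$ be the error of the call in iteration $s$. Unrolling the recursion gives $v_k-\nabla f(x_k)=\sum_{s\in P(k)}e_s$. Here $P(k)$ is obtained by starting from $k$ and repeatedly decrementing the lowest nonzero base-4 digit, stopping before a multiple of $4^J$.

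If $s\in P(k)$ and $\nu(s)=j$, then $s$ and $k$ agree in all digits above position $j$. Hence $s\le k<s+3\cdot4^j$. The errors are orthogonal, so

$$
\sum_{k<T}\mathbb E\|v_k-\nabla f(x_k)\|^2\le3\sum_{s<T,\ \nu(s)<J}4^{\nu(s)}\,\mathbb E\|e_s\|^2 .
$$

Put $U^t=\nabla f_\bullet(x_{t+1})-\nabla f_\bullet(x_t)$. For $\nu(s)=j<J$, Lemma E.1 and Cauchy–Schwarz give

$$
\mathbb E\|e_s\|^2=16^{-j}\,\mathbb E\Big\|\sum_{t=s-4^j}^{s-1}U^t\Big\|_j^2\le4^{-j}\sum_{t=s-4^j}^{s-1}\mathbb E\|U^t\|_j^2 .
$$

For fixed $j$, these windows are disjoint. Therefore

$$
\sum_{k<T}\mathbb E\|v_k-\nabla f(x_k)\|^2\le3\sum_{t<T}\sum_j\mathbb E\|U^t\|_j^2\le3L^2\sum_{t<T}\mathbb E\|x_{t+1}-x_t\|^2.\tag{3}
$$

**Descent.** The function $f$ is $L$-smooth. Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, we obtain

$$
f(x_{k+1})\le f(x_k)-\frac{\|\nabla f(x_k)\|^2}{6L}-L\|x_{k+1}-x_k\|^2+\frac{\|v_k-\nabla f(x_k)\|^2}{6L}.
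$$

Summing and applying (3) gives $\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le6L\Delta/T\le\epsilon^2$.

**Cost.** After iteration $0$, there are at most $T4^{-j}$ calls of level $j$. By Lemma E.2, an interval of $pn$ nodes is involved in at most $1+64T\sqrt p$ calls in expectation. Taking $p=p_e$ bounds the messages across $e$. Taking $p=1/n$ bounds the gradient evaluations of each node. ∎

### B.2 Strongly Convex Problems

Let $x^*$ minimize $f$. Define

$$
\Psi(x,z)=f(x)-f^*+\tfrac\mu2\|z-x^*\|^2,\qquad B(a,b)=g(a)-g(b)-\langle\nabla g(b),a-b\rangle .
$$

The function $\Psi$ is convex and nonnegative. Each $g_i$ is convex and $L$-smooth, so (Nesterov, 2004, Theorem 2.1.5)

$$
\|\nabla g_\bullet(a)-\nabla g_\bullet(b)\|^2\le2L\,B(a,b).\tag{4}
$$

**One iteration.** Fix $k$, and write $x=x_k$, $z=z_k$, $q=q_0$ and $v=\sum_j\Gamma_j$. For $j<J$, let $e_j$ be the error of the call that produced the current $\Gamma_j$. None of $q_j,q_{j+1},w_j$ has changed since that call. Hence

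$$
v=\nabla g(q)+\sum_{j<J}e_j,\qquad \mathbb E\langle e_j,w_j-x^*\rangle=0.\tag{5}
$$

We have $x-q=(z-w_0)/\bar\rho$ and $\bar\rho x=z+\sum_j\rho_jy_j$. Smoothness of $g$, together with $g(q)+\langle\nabla g(q),x^*-q\rangle\le g(x^*)$, gives

$$
\bar\rho\,g(x)\le g(x^*)+\langle\nabla g(q),z-x^*\rangle+\sum_j\rho_j\big(g(y_j)-B(y_j,q)\big)+\frac{L}{2\bar\rho}\|z-w_0\|^2.
$$

The point $z$ minimizes the $\mu\bar\rho$-strongly convex function $\langle v,\cdot\rangle+\frac\mu2\|\cdot\|^2+\frac\mu2\sum_j\rho_j\|\cdot-w_j\|^2$. Thus

$$
\langle v,z-x^*\rangle+\tfrac\mu2\|z\|^2+\tfrac{\mu\bar\rho}2\|z-x^*\|^2\le\tfrac\mu2\|x^*\|^2+\tfrac\mu2\sum_j\rho_j\big(\|w_j-x^*\|^2-\|z-w_j\|^2\big).
$$

Add these inequalities and use $\bar\rho\|x\|^2\le\|z\|^2+\sum_j\rho_j\|y_j\|^2$. The result is

$$
\begin{aligned}
\bar\rho\,\Psi(x,z)\le{}&\sum_j\rho_j\Psi(y_j,w_j)-\sum_j\rho_j\Big(B(y_j,q)+\tfrac\mu2\|z-w_j\|^2\Big)\\
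&+\frac L{2\bar\rho}\|z-w_0\|^2-\sum_{j<J}\langle e_j,z-x^*\rangle .
\end{aligned}\tag{6}
$$

**Absorbing the errors.** By (5) and Young's inequality,

$$
-\mathbb E\langle e_j,z-x^*\rangle\le\frac{\mathbb E\|e_j\|^2}{\mu\rho_j}+\frac{\mu\rho_j}4\,\mathbb E\|z-w_j\|^2.
$$

Apply Lemma E.1, then the pointwise triangle inequality through $\nabla g_\bullet(q)$, and then (4). This gives

$$
\mathbb E\|e_j\|^2\le2L\,16^{-j}\,\mathbb E\big[B(q_j,q)+B(q_{j+1},q)\big].
$$

We have $2L\,16^{-j}/(\mu\rho_j)=\rho_j/8$, $\rho_j=4\rho_{j+1}$ and $B(q_0,q)=0$. Therefore

$$
\sum_{j<J}\frac{\mathbb E\|e_j\|^2}{\mu\rho_j}\le\frac58\sum_{j\ge1}\rho_j\,\mathbb EB(y_j,q).
$$

Also $L/(2\bar\rho)\le\mu\rho_0/4$. The negative terms in (6) thus absorb its second line in expectation, leaving

$$
\bar\rho\,\mathbb E\Psi(x_k,z_k)\le\sum_j\rho_j\,\mathbb E\Psi(y_j,w_j).\tag{7}
$$

**Summing over a stage.** By Jensen's inequality, the sum of $\Psi(y_j,w_j)$ over the stage is at most $\tau_j\Psi(\bar x,\bar x)+\sum_k\Psi(x_k,z_k)$. Since $\bar\rho-\sum_j\rho_j=1$, summing (7) yields

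$$
\sum_{k<T}\mathbb E\Psi(x_k,z_k)\le\Psi(\bar x,\bar x)\sum_j\rho_j\tau_j\le\frac T2\big(f(\bar x)-f^*\big).
$$

The last step uses $\Psi(\bar x,\bar x)\le2(f(\bar x)-f^*)$. By convexity, each stage halves the expected suboptimality.

**Cost.** A stage costs at most $2\ell(\mathcal T)+32T\sum_jS_j/\tau_j$ in expectation. The choice of $\tau_j$ gives

$$
T\le20\sqrt\kappa\sum_j4^{-j}\tau_j\le20\sqrt{\kappa\widetilde W(\mathcal T)/S_0},\qquad \sum_j\frac{S_j}{\tau_j}\le2\sqrt{S_0\widetilde W(\mathcal T)}.
$$

This proves the cost bound. Finally, Cauchy–Schwarz and Lemma E.2 give $\widetilde W(\mathcal T)\le(J+1)\sum_j4^{-j}S_j\le4(J+1)W(\mathcal T)$. ∎

## C Proof of Theorem 4.4

We apply Lemma E.4 to three instances. Each time we choose a packing $\xi$ and integers $b_A$, discard the cuts with $\xi_Ab_A=0$, and put
$$\omega_A=\frac{\xi_Ab_A}{\sum_{A'}\xi_{A'}b_{A'}}.$$
If no cut remains, the bound $\frac12\sum_A\xi_Ab_A$ is trivial.

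**The term $M$.** We use the moat packing of Goemans & Williamson (1995). For $t\ge0$, consider the graph formed by the edges of length at most $t$. For $A\not\ni o$, let $\xi_A$ be half the measure of the set of $t$ for which $A$ is a component.

An edge $e$ leaves at most two components, and only when $t<\ell_e$. So $\xi$ is a packing. By Kruskal's algorithm,

$$
\sum_A\xi_A=\frac12\int_0^\infty(\text{number of components}-1)\,dt=\frac M2 .
$$

Take $b_A=N_A=1$, $\gamma=1/2$, $a_A=\epsilon\sqrt{8\omega_A}$, and

$$
f_i(x)=\frac L2\|x\|^2-\sum_{A\ni i}\frac n{|A|}\,a_A\langle u_1^A,x^A\rangle .
$$

Then $f(0)-f^*=4\epsilon^2/L$ and $f-f^*=\|\nabla f\|^2/(2L)$. The instance is admissible under either assumption.

If $x$ is blind in $A$, then $\|Lx^A-a_Au_1^A\|^2\ge(1-\gamma^2)a_A^2\ge4\omega_A\epsilon^2$. The block therefore contributes at least $4\omega_A$ to $\mathrm{err}(x)$ in the nonconvex case. It contributes at least $\omega_A/(2\epsilon)\ge4\omega_A$ in the strongly convex case. Lemma E.4 gives

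$$
\mathsf C_{\rm nc}(G)\ge M/4,\qquad \mathsf C_{\rm sc}(G)\ge M/4.\tag{8}
$$

For the next two instances, let $\xi$ attain the maximum in (2). Given functions $H_{\rm odd},H_{\rm even}$ on block $A$, put

$$
Q_i^A=\begin{cases}\frac n{|A|}H_{\rm odd},&i\in A,\\[2pt] \frac n{n-|A|}H_{\rm even},&i\notin A.\end{cases}
$$

The average of $Q_i^A$ over $i$ is $H_{\rm odd}+H_{\rm even}$.

**Nonconvex problems.** Use Lemma E.5 with $N_A=2b_A$, and take $\gamma$ small enough for all blocks. Define

$$
f_i(x)=\sum_Aa_A\Big(Q_i^A(x^A/s_A)+\tfrac14\|x^A/s_A\|^2\Big).
$$

By Minkowski's inequality, the mean-squared smoothness constant of block $A$ is at most

$$
\frac{a_A}{s_A^2}\Big(C_2\sqrt{\tfrac n{|A|}+\tfrac n{n-|A|}}+\frac12\Big)\le\frac{C_3a_A}{s_A^2\sqrt{p_A}}
$$

for an absolute constant $C_3$. Choose the parameters by

$$
b_A=\Big\lfloor\frac{K\sqrt{p_A}}{384C_3}\Big\rfloor,\qquad \frac{a_A}{s_A^2}=\frac{L\sqrt{p_A}}{C_3},\qquad \frac{a_A}{s_A}=4\epsilon\sqrt{\omega_A}.
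$$

The blocks are orthogonal, so the instance is mean-squared $L$-smooth. The initial gap of block $A$ is at most

$$
12N_Aa_A=\frac{384C_3b_A\omega_A\epsilon^2}{L\sqrt{p_A}}\le\omega_A\Delta .
$$

Hence Assumption 4.1 holds. In a blind block, the squared gradient norm is at least $(a_A/(2s_A))^2=4\omega_A\epsilon^2$. Lemma E.4 and (2) give

$$
\mathsf C_{\rm nc}(G)\ge\frac12\Big(\frac{\Lambda K}{384C_3}-M\Big).
$$

Together with (8), this proves the first claim.

**Strongly convex problems.** Use Lemma E.6 with

$$
\alpha_A=\frac{Lp_A}{10},\qquad b_A=\Big\lfloor\frac18\sqrt{\frac{\kappa p_A}{10}}\,\log\frac1{16\epsilon}\Big\rfloor,\qquad N_A=4b_A,
$$

and take $\gamma$ small enough for all blocks. Define

$$
f_i(x)=\frac\mu2\|x\|^2+\sum_As_A^2\,Q_i^A(x^A/s_A).
$$

Each $f_i$ is $\mu$-strongly convex. Its smoothness constant is at most $\mu+\max_A5\alpha_A/p_A=\mu+L/2\le L$.

Choose $s_A$ so that block $A$ has initial gap $\omega_A$. By rotation invariance, this choice does not depend on the frame. Then $f(0)-f^*=1$, and a blind block has suboptimality at least

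$$
\tfrac14e^{-8b_A\sqrt{\mu/\alpha_A}}\,\omega_A\ge4\epsilon\,\omega_A.
$$

Lemma E.4 and (2) give

$$
\mathsf C_{\rm sc}(G)\ge\frac12\Big(\frac{\Lambda\sqrt\kappa}{8\sqrt{10}}\log\frac1{16\epsilon}-M\Big).
$$

Since $\log\frac1{16\epsilon}\ge\frac12\log\frac1\epsilon$, combining this with (8) completes the proof. ∎

## D Proofs of the Corollaries and Examples

**Corollary 4.5.** Apply Theorem 4.3 to the tree from Lemma F.2. If $G$ is a tree, then $\Lambda=W$, so Theorems 4.3(a) and 4.4 match. ∎

**Corollary 4.6.** Let $\mathcal T$ be a breadth-first tree. The sum $\sum_ep_e$ is at most the average depth, hence at most $D$. Hölder's inequality gives $W(\mathcal T)\le\sqrt{nD}$ and

$$
4^{-j}S_j\le\min\{4^{-j}n,\ 2^jn^{1/4}D^{3/4}\}.
$$

Both terms equal $\sqrt{nD}$ when $2^j=(n/D)^{1/4}$, and their minimum decays geometrically on either side. So $\widetilde W(\mathcal T)=O(\sqrt{nD})$, and Theorem 4.3 gives the upper bounds.

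For the lower bounds, attach paths of $h=\lfloor D/2\rfloor$ nodes to a center, allowing one shorter path. There are $\Omega(n/h)$ full paths. Each contributes $\sum_{i\le h}\sqrt{i/n}$ to $W=\Lambda$. Thus $\Lambda=\Omega(\sqrt{nD})$, and Theorem 4.4 applies. ∎

**The table.** For the three trees, evaluate $\Lambda=\sum_e\sqrt{p_e}$ directly. For any unit-length graph, summing the singleton constraints in (1) gives $\Lambda\ge\sqrt n/2$.

In an $r$-dimensional grid of side $m$, route each node through the corners of the nested dyadic cubes that contain it. At depth $i$, each of the $2^{ir}$ cubes sends mass $2^{-ir}$ over distance $O(m2^{-i})$. Subadditivity of the square root and Lemma F.1 give
$$W=O\Big(m\sum_{i\le\log_2m}2^{i(r/2-1)}\Big).$$
This is $O(\sqrt n\log n)$ for $r=2$ and $O(\sqrt n)$ for $r=3$.

## E Technical Lemmas

**Lemma E.1 (Variance).** *Each $\mathrm{Est}_j(U)$ is unbiased for $\bar U=\frac1n\sum_iU_i$. There are seminorms $\|\cdot\|_j$ such that*
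$$\mathbb E\|\mathrm{Est}_j(U)-\bar U\|^2=16^{-j}\|U\|_j^2,\qquad \|U\|_j^2\le\tfrac12\|U\|^2,\qquad \sum_{j=0}^J\|U\|_j^2\le\|U\|^2.$$

*Proof.* By induction, $\mathbb EX(c)$ is the average of $U$ over $c$. Let $\Pi_r$ average a function over level-$r$ cells, and put $\delta_r=\|\Pi_rU-\Pi_{r-1}U\|_{L^2[0,1)}^2$. Orthogonality gives $\sum_r\delta_r\le\|U\|^2$.

Let $\sigma_j^2$ be the average variance of $X(c)$ over level-$j$ cells. Then $\sigma_J^2=0$. The law of total variance gives $\sigma_j^2=\frac12(\sigma_{j+1}^2+\delta_{j+1})$. Hence

$$
\sigma_j^2=\sum_{r=j+1}^J2^{j-r}\delta_r=:\|U\|_j^2 .
$$

This is a nonnegative quadratic form in $U$, and it satisfies both inequalities. Averaging $16^j$ independent calls gives the variance formula. ∎

**Lemma E.2 (Locality).** *A call of $\mathrm{Est}_j$ involves some node of a given interval of $pn$ consecutive nodes with probability at most $16\min\{1,8^jp^{3/4}\}$. Moreover,*
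$$\sum_{j\ge0}4^{-j}\min\{1,8^jp^{3/4}\}\le4\sqrt p.$$

*Proof.* Choose $m$ with $16^{-m-1}<p\le16^{-m}$. Then $m\le J$, and the interval meets at most two level-$m$ cells. It is involved only if the recursion reaches one of them.

For $m\ge j$, the expected number of recursive calls on a given level-$m$ cell is $(2/16)^{m-j}$. The probability is therefore at most $2\cdot8^{j-m}$, a bound that is trivially true for $m<j$. Since $8^{-m}<8p^{3/4}$, the first claim follows.

In the sum, the terms with $4^{-j}\le\sqrt p$ contribute at most $\frac43\sqrt p$. The other terms have $2^j<p^{-1/4}$, and they contribute at most $p^{3/4}\sum2^j\le2\sqrt p$. ∎

**Lemma E.3 (Information across cuts).** *Run any protocol on a chain instance, and let $m_A$ be the number of messages that cross $\partial A$. If $d_0$ is large enough, then with probability at least $3/4$, the vector $\widehat x^A$ is $\gamma$-orthogonal to $u_k^A$ for all $A$ and all $k>2m_A$.*

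*Proof.* A *pattern* $\mathcal P$ is a set of pairs (round, directed edge). There are $2^{2|E|R}$ patterns, a number independent of $d_0$.

Fix $\mathcal P$. For each cut $A$, give side $A$ a counter starting at $1$, and give the other side a counter starting at $0$. After any round in which $\mathcal P$ contains a message from the side with the larger counter to the other side, increase the smaller counter by $2$. The counters keep their parities and always differ by $1$.

Define the *$\mathcal P$-run* by modifying the execution in two ways.

- Messages outside $\mathcal P$ are dropped.
- In each block, a node's oracle omits the links whose index exceeds the counter of its side.

The rules of the protocol are extended arbitrarily to any new views that arise.

Suppose a side of $A$ has counter $c$. We claim that, in the $\mathcal P$-run, the views of its nodes depend on the frame of $A$ only through $u_1^A,\dots,u_c^A$. This follows by induction on rounds. It holds for oracle answers by property 1 of the links, and it is preserved by messages within a side. Information arrives from the other side only in a slot of $\mathcal P$. After that round, the receiver's counter is at least the sender's previous counter.

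Condition on the seed, the other frames and $u_1^A,\dots,u_c^A$. A query or output of that side is then fixed. Each $u_k^A$ with $k>c$ is uniform on the unit sphere of a subspace of dimension at least $d_0-N_A$. By Markov's inequality, $\gamma$-orthogonality fails with probability at most $1/(\gamma^2(d_0-N_A))$.

Take a union bound over patterns, rounds, nodes, blocks and indices. For large $d_0$, with probability at least $3/4$, there is no failure in any $\mathcal P$-run.

On this event, let $\mathcal P$ be the pattern of the true execution. We show by induction on rounds that the true execution equals the $\mathcal P$-run. A side with counter $c$ holds only links with the parity of $c$, so each omitted link has index at least $c+2$. By property 2, these links and their gradients vanish at the current query. The oracle answers therefore agree. So do the messages, and none is dropped.

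Finally, the counter of the side containing $o$ starts at $0$ and grows by at most $2$ per crossing message. ∎

**Lemma E.4 (Packing bound).** *Let $\xi$ be a packing, let $b_A\ge1$ be integers, and let the weights $\omega_A\propto\xi_Ab_A$ sum to one. Suppose that a chain instance is admissible for all frames and all large $d_0$, and that*
$$\mathrm{err}(x)\ge4\sum_A\omega_A\mathbf 1\{x\text{ is blind in }A\}\quad\text{for all }x.$$
*Then every protocol that meets the goal has worst-case expected cost at least $\frac12\sum_A\xi_Ab_A$.*

*Proof.* Let $\mathcal E$ be the event of Lemma E.3. On $\mathcal E$, the output is blind in every $A$ with $m_A<b_A$. Since $\mathbb E\,\mathrm{err}(\widehat x)\le1$, we get $\sum_A\omega_A\mathbb P(\mathcal E,\ m_A<b_A)\le\frac14$. Hence $\sum_A\omega_A\mathbb P(m_A\ge b_A)\ge\frac12$.

By the packing constraints, the cost is at least $\sum_A\xi_Am_A$. Its expectation is at least
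$$\sum_A\xi_Ab_A\,\mathbb P(m_A\ge b_A)\ge\frac12\sum_A\xi_Ab_A.$$
The worst case over frames is at least this average. ∎

**Lemma E.5 (Nonconvex chain).** *For each $N$ and all sufficiently small $\gamma$, independently of $d_0$, there are $N$ links with the following properties. Their odd and even sums $H_{\rm odd},H_{\rm even}$ are $C_2$-smooth for an absolute constant $C_2$. The function $H=H_{\rm odd}+H_{\rm even}+\frac14\|\cdot\|^2$ satisfies $H(0)-\inf H\le12N$. Finally, $\|\nabla H(z)\|\ge\frac12$ whenever $z$ is $\gamma$-orthogonal to $u_N$.*

*Proof.* Following Carmon et al. (2020), let $\psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$, let $\psi(t)=0$ otherwise, and let $\phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. Both functions are smooth, bounded, nonnegative and nondecreasing, with bounded first and second derivatives. We have $\psi(a)\phi(b)<12$ for all $a,b$. Also $\psi(a)\phi'(b)>1$ when $a\ge1$ and $|b|<1$.

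For $t\in\mathbb R^N$, with $t_0=1$, put

$$
F_k(t)=\psi(-t_{k-1})\phi(-t_k)-\psi(t_{k-1})\phi(t_k).
$$

Terms of equal parity use disjoint coordinates. So there is an absolute $C_1$ such that the odd sum, the even sum and the total are $C_1$-smooth, with gradient norm at most $C_1\sqrt N$.

Let $r_0=2(C_1\sqrt N+1)$. Fix a smooth, concave, nondecreasing $\chi$ with $\chi(s)=s$ on $[0,1]$ and $\chi$ constant on $[2,\infty)$. Put $r(z)=r_0\chi(\|z\|/r_0)\,z/\|z\|$, with $r(0)=0$. Then $\|r(z)\|\le2r_0$. The Jacobian of $r$ has norm at most $1$ and is $O(1/r_0)$-Lipschitz.

Define $h_k(z)=F_k(t)$ with $t_m=\langle u_m,r(z)\rangle$ for $1\le m\le N$. The chain rule gives smoothness $C_1+O(C_1\sqrt N/r_0)\le C_2$ for both parity sums. For $\gamma\le1/(8r_0)$, $\gamma$-orthogonality to $u_m$ implies $|t_m|\le\frac14$. Both link properties follow. The gap bound holds because $H(0)\le0$ and $H\ge-12N$.

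Suppose $z$ is $\gamma$-orthogonal to $u_N$. If $\|z\|\ge r_0$, then $\|\nabla H(z)\|\ge r_0/2-C_1\sqrt N=1$. Otherwise $r$ is the identity near $z$, and there is a first index $k$ with $|t_k|<1$. Every partial derivative of every $F_m$ is nonpositive. Since $|t_{k-1}|\ge1$, we also have $\partial_kF_k<-1$. Therefore $\langle u_k,\nabla H(z)\rangle\le-1+t_k/2\le-\frac12$. ∎

**Lemma E.6 (Strongly convex chain).** *Let $\alpha,\mu>0$ and let $N\ge2$ be even. For all sufficiently small $\gamma$, independently of $d_0$, there are convex, $5\alpha$-smooth functions $H_{\rm odd},H_{\rm even}$ with the following properties. Each is a sum of links of the stated parity plus a frame-independent term. The function $H=H_{\rm odd}+H_{\rm even}+\frac\mu2\|\cdot\|^2$ satisfies*
$$H(z)-\min H\ge\tfrac14e^{-2N\sqrt{\mu/\alpha}}\,\big(H(0)-\min H\big)$$
*whenever $z$ is $\gamma$-orthogonal to all $u_k$ with $k>N/2$.*

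*Proof.* Let $\zeta(z)=\sqrt{1+\|z\|^2}$ and $\beta_k=u_{k-1}-u_k$. Define

$$
h_1(z)=-\alpha\langle u_1,z\rangle,\qquad h_k(z)=\frac\alpha2\big(|\langle\beta_k,z\rangle|-2\gamma\zeta(z)\big)_+^2\quad(2\le k\le N).
$$

These functions satisfy both link properties. Let $H_{\rm odd}$ and $H_{\rm even}$ be the parity sums, each increased by $\frac32\alpha N\gamma\|z\|^2$.

*Curvature.* Each $h_k$ has a locally Lipschitz gradient. Where $r=\pm\langle\beta_k,z\rangle-2\gamma\zeta$ is positive, its Hessian is $\alpha(\nabla r\nabla r^\top-2\gamma r\nabla^2\zeta)$. Almost everywhere else the Hessian is zero. Since $r\le\sqrt2\,\zeta$ and $0\preceq\nabla^2\zeta\preceq I/\zeta$,

$$
-3\alpha\gamma I\preceq\nabla^2h_k\preceq\alpha\big(2\beta_k\beta_k^\top+8\gamma^2I\big).
$$

The vectors $\beta_k$ of one parity are orthogonal and have squared norm $2$. So both functions are convex, with smoothness at most $\alpha(4+8N\gamma^2+3N\gamma)$. This is at most $5\alpha$ for small $\gamma$.

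*The case $\gamma=0$.* Here $H$ is a quadratic $H_0$. Define $\theta>0$ by $2\cosh\theta-2=\mu/\alpha$, so that $\theta\le\sqrt{\mu/\alpha}$. Substitution into the optimality equations shows that the minimizer is $\sum_kt_ku_k$, where $t_k=c\cosh((N+\frac12-k)\theta)$ for some $c>0$. Hence $e^{-N\theta}t_1\le t_k\le t_1$.

Summing the optimality equations gives $\mu\sum_kt_k=\alpha$. Therefore

$$
H_0(0)-\min H_0=\frac{\alpha t_1}2\le\frac\mu2Nt_1^2 .
$$

By strong convexity,

$$
H_0(z)-\min H_0\ge\frac\mu2\sum_{k>N/2}\big(t_k-\langle u_k,z\rangle\big)^2.\tag{9}
$$

When these inner products vanish, the right side is at least $\frac12e^{-2N\theta}(H_0(0)-\min H_0)$.

*Small $\gamma$.* For every $\gamma\ge0$, we have $H(0)=0$ and $H(z)\ge\frac\mu2\|z\|^2-\alpha\|z\|$. Outside the ball of radius $2\alpha/\mu$, this gives $H(z)\ge H(0)$, and the claim is immediate. The minimizers lie inside the ball.

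On the ball, $|H-H_0|\le6\alpha N\gamma\zeta^2$, and the inner products in (9) are at most $2\gamma\alpha/\mu$ in absolute value. Both bounds tend to zero with $\gamma$, uniformly in $z$ and $d_0$. The claim therefore holds with $\frac14$ in place of $\frac12$ once $\gamma$ is small. ∎

## F Other Supporting Lemmas

**Lemma F.1 (From flows to trees).** *Consider a flow that sends mass $1/n$ from every node to one sink, with total load $\varphi_e$ on edge $e$. Then $W\le\sum_e\ell_e\sqrt{\varphi_e}$.*

*Proof.* The cost is concave and nonnegative on the polyhedron of such flows, so it is minimized at a vertex. A vertex is supported on a forest. This forest is a spanning tree, because every node other than the sink has positive supply. In that tree, the load on $e$ is at least $p_e$. ∎

The last lemma uses two published results.

- **Tree embedding** (Fakcharoenphol et al., 2004, with Steiner points removed as in Gupta, 2001). For every $n$-point metric, there is a random weighted tree on the same points whose distances dominate the metric and exceed it by a factor $O(\log n)$ in expectation.
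- **Simultaneous routing** (Goel & Post, 2012). Given a graph with lengths, demands and a sink, a polynomial-time algorithm finds one routing tree with the following guarantee. For every concave nondecreasing $F$ with $F(0)=0$, its cost $\sum_e\ell_eF(\varphi_e)$ is within an absolute constant of the optimum.

**Lemma F.2 (Choice of the tree).** *We have $\Lambda\le W=O(\Lambda\log n)$, and $\Lambda=W$ if $G$ is a tree. A spanning tree with $\ell(\mathcal T)=O(M)$ and $W(\mathcal T)=O(W)$ can be found in polynomial time.*

*Proof.* Root any spanning tree $\mathcal T$ at a centroid. For a cut $A$, the side without the root is covered by the subtrees below the edges of $\mathcal T\cap\partial A$. Hence $\sqrt{p_A}\le\sum_{e\in\mathcal T\cap\partial A}\sqrt{p_e}$. Setting $\lambda_e=\sqrt{p_e}$ on $\mathcal T$ and zero elsewhere is therefore feasible in (1), and $\Lambda\le W$. If $G$ is a tree, its one-edge cuts force $\lambda_e\ge\sqrt{p_e}$, which gives equality.

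Now let $\lambda$ be optimal in (1), and let $\mathcal H$ be a random tree embedding of the shortest-path metric of $G$. Each edge $a$ of $\mathcal H$ defines a cut $A_a$ of $V$. Feasibility of $\lambda$ gives

$$
\sum_{a\in\mathcal H}\mathrm{len}(a)\sqrt{p_{A_a}}\le\sum_{a\in\mathcal H}\mathrm{len}(a)\sum_{e\in\partial A_a}\lambda_e=\sum_{e=\{i,i'\}}\lambda_e\,\mathrm{dist}_{\mathcal H}(i,i').
$$

The right side has expectation $O(\Lambda\log n)$. Fix an $\mathcal H$ for which it is at most its expectation.

Route mass $1/n$ from each node to a centroid of $\mathcal H$, replacing every edge of $\mathcal H$ by a shortest path in $G$. By subadditivity of the square root, the cost of this flow is at most the left side. Lemma F.1 gives $W=O(\Lambda\log n)$.

Finally, run the simultaneous routing algorithm for every sink, with demands $1/n$, and keep the tree with the smallest $W(\mathcal T)$. Taking $F(\varphi)=\min\{1,n\varphi\}$ shows that each of these trees has length $O(M)$. Taking $F(\varphi)=\sqrt\varphi$, with the sink at a centroid of a tree attaining $W$, shows that the chosen tree has $W(\mathcal T)=O(W)$. ∎
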